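# Large Volatility Matrices under Noise, Adapted Jumps, and Asynchronization: Minimax Exponents in All $l_d$-Norms and a Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse integrated volatility matrix is usually estimated by thresholding its entries, and the spectral error is then bounded by the largest row sum. For continuous prices, nothing is lost in this way. We study jumps of activity $r\in[1,2)$, whose compensator may depend on the past, including past observed prices. We assume bounded characteristics, 1/2-Hölder volatility, sub-Gaussian noise, polynomial dimension, and sufficiently $l_\delta$-sparse rows. Up to factors $n^\varepsilon$, we determine the minimax rate in every $l_d$ operator norm. Entrywise thresholding is optimal for the row-sum norm, but for $r>1$ and $\delta>0$ the spectral rate is faster by a power of $n$. A polynomial-time estimator also gains a power of $n$. For $r\ge4/3$, its exponent matches a lower bound for low-degree polynomials, which can be strictly worse than the minimax exponent.

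**Keywords:** high-frequency data; infinite-variation jumps; large integrated volatility matrix; minimax rate; low-degree polynomials

**MSC:** 60G51; 62C20; 62H12; 62M05

## 1. Introduction

High-frequency records of many assets are noisy, non-synchronous, and affected by jumps. Measuring the risk of a large portfolio requires an estimate of the integrated volatility matrix $\Gamma$ that copes with all three features when the number of assets $p$ exceeds the sample size $n$.

For continuous prices, the theory is complete at the level of rates. Suppose that $\sum_j|\Gamma_{ij}|^\delta\le\pi(p)$ for every $i$. Reference [2] introduced thresholding in this setting. Reference [3], building on [4], showed that the minimax rate is $\pi(p)(n^{-1/4}\sqrt{\log p})^{1-\delta}$. It is attained by thresholding, and it is the same in every $l_d$ operator norm.

Less is known with jumps. Guo, Li, and Tang [1] used one threshold against jumps of finite variation and another for sparsity. They bounded $\|\hat\Gamma-\Gamma\|_2$ by $\|\hat\Gamma-\Gamma\|_\infty$, with entrywise rate $n^{-1/6}$. Reference [5] treated heavy tails and jumps of bounded intensity. However, estimated activity indices of stocks exceed one [6]. For a single asset without noise, Reference [7] showed that such jumps slow the optimal rate. Reference [8] applied entrywise thresholding to a related deconvolution problem under Frobenius loss.

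This paper asks whether the two-threshold scheme of [1], and the passage through $\|\cdot\|_\infty$, remain sharp under infinite variation. Put $\theta=1-r/2$. Under Assumptions 1–4 below and $\pi(p)=n^{o(1)}$, the rates are $n^{-(1-\delta)e/2+o(1)}$, with $e$ as follows.

| Problem | Exponent $e$ |
|---|---|
| Minimax, row-sum norm | $\theta$ |
| Minimax, spectral norm | $\min\{\frac12,\frac{\theta}{1-\delta\theta}\}$ |
| Low-degree barrier, spectral norm (attained in polynomial time if $r\ge4/3$) | $\min\{\frac{3\theta}{2+2\theta},\frac{\theta}{1-\delta\theta}\}$ |

The gain comes from portfolios. A common jump of size $a$ in $k$ assets moves their normalized sum by $a\sqrt k$, so it can be seen there even when no single asset reveals it. The resulting error bound is one-sided, which suffices for the spectral norm but not for row sums. An explicit pair of models shows that this defect cannot be repaired.

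Several ideas are borrowed. Pre-averaging is from [9]. Estimation under perturbations that are small on average is studied in [10,11]. Sum-of-squares relaxations with fourth-moment constraints come from robust statistics [12,13]. Matching characteristic exponents follows [7]. Hiding a sparse direction by matching three moments follows [13,14], and the low-degree method is surveyed in [15].

Section 2 sets out the model, and Section 3 constructs the estimators. Section 4 states the results, Section 5 proves them, and Section 6 lists what remains open.

## 2. Methodology

### 2.1. Price Model

On a filtered space $(\mathcal F_t)_{0\le t\le1}$, the log prices $X_1,\dots,X_p$ satisfy

$$dX_j(t)=b_j(t)dt+\sigma_j(t)^Td\mathbf B_t+\int_{|x_j|\le1}x_j(\mu-\nu)(dt,dx)+\int_{|x_j|>1}x_j\,\mu(dt,dx).\tag{1}$$

Here $\mathbf B$ is a $p$-dimensional Brownian motion, and the jump measure $\mu$ has compensator $\nu=dt\,F_t(dx)$. Let $c_{ij}(t)=\sigma_i(t)^T\sigma_j(t)$ and $\Gamma=\int_0^1c(t)dt$. Throughout, $K$ is a sufficiently large fixed constant.

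**Assumption 1.** For some $r\in[1,2)$, all $j,s,t$, and all $\alpha\ge2$,

$$|b_j(t)|\le K,\qquad\|c(t)\|_2\le K,\qquad\int(|x_j|^r\wedge1)F_t(dx)\le K,$$

$$\big(E\|\sigma_j(t)-\sigma_j(s)\|_2^\alpha\big)^{1/\alpha}\le K\alpha|t-s|^{1/2}.$$

Jumps of finite variation are covered by $r=1$. The dependence between the jumps of different assets is unrestricted.

### 2.2. Observed Data

Asset $j$ is observed at its own deterministic times, as $Y_j(t)=X_j(t)+\epsilon_j(t)$.

**Assumption 2.** Each asset is observed at least once in each cell $((a-1)/n,a/n]$, $a=1,\dots,n$. The noises attached to time $t$ are $\mathcal F_t$-measurable, mutually independent, and jointly independent of $\mathcal F_{t-}$. For each asset they are identically distributed, with $Ee^{x\epsilon_j}\le e^{Kx^2}$ for all real $x$.

**Remark 1.** Noise that is independent of the prices, as in [1], is included. Assumption 2 also lets the characteristics react to prices already observed. Among our lower bounds, only the second term of (6) below uses this freedom.

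## 3. The Estimator of the Large Volatility Matrix

**Assumption 3.** For some $\delta\in[0,1)$ and $\pi=\pi(p)$, almost surely $\max_i\sum_j|\Gamma_{ij}|^\delta\le\pi$, where $0^0=0$.

Put $N=\sqrt n$, $\theta=1-r/2$, and $\kappa=N^{-\theta}$. For $0<\vartheta\le\theta$, define

$$\omega_*=N^{-1/2}\vee(\kappa\pi^{-\theta})^{\frac1{1-\delta\theta}},\qquad\omega(\vartheta)=(\kappa N^{-\vartheta/2})^{\frac1{1+\vartheta}}\vee(\kappa\pi^{-\vartheta})^{\frac1{1-\delta\vartheta}}.\tag{2}$$

The estimator has two versions.

- Version A uses $\vartheta=\theta$ and $\omega_{\min}=\omega_*$.
- Version B uses $\vartheta=\theta\wedge\frac13$ and $\omega_{\min}=\omega(\vartheta)$.

In both, let $\omega_k=\kappa k^{-\vartheta}$ and $s_k=\pi\omega_k^{-\delta}$. Let $\mathcal K$ consist of those $k\in\{1,2,4,\dots\}$ with $\omega_k\ge\omega_{\min}$, and let $\bar k=\max\mathcal K$. Fix a small $\varepsilon_0>0$ and put $\tau=n^{\varepsilon_0}$.

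**Step 1: synchronization and noise.** Let $Y_j^a$ be the last observation of asset $j$ in cell $a$. Put $m=\lfloor N\rfloor$, $h=4m/n$, $M=\lfloor\sqrt N\rfloor$, and $Q=\lfloor1/(Mh)\rfloor$. For windows $l=1,\dots,QM$ and series $u=(j,e)$ with $e\in\{1,2\}$, define

$$Z^\circ_{lu}=\frac1{m\sqrt h}\sum_{i=0}^{m-1}\Big(Y_j^{4m(l-1)+2m+2i+e}-Y_j^{4m(l-1)+2i+e}\Big).$$

The two series of an asset use disjoint noises. Let $Z_{lu}$ be $Z^\circ_{lu}$ clipped to $[-\tau,\tau]$.

Divide the windows into $Q$ groups of $M$ consecutive windows. Write $\langle\cdot\rangle_q$ for the average over group $q$, $\langle\cdot\rangle$ for the average over all windows, and $\mathrm{av}_q$ for the average over groups. For four sequences, set

$$\mathrm{cum}(x_1,x_2,x_3,x_4)=\mathrm{av}_q\Big\{\langle x_1x_2x_3x_4\rangle_q-\sum\langle x_ax_b\rangle_q\langle x_cx_d\rangle_q\Big\},$$

where the sum runs over the three pairings of $\{1,2,3,4\}$.

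**Step 2: removing jumps at each portfolio size $k\in\mathcal K$.** Call an array *$k$-bounded* if its entries lie in $[-\tau,\tau]$ and all its $k\times k$ submatrices have spectral norm at most $\tau\sqrt k$.

Version A takes the lexicographically first $k$-bounded array $\tilde G$ with $\langle|Z_u-\tilde G_u|\rangle\le\tau^2\sqrt k\,\omega_k$ for all $u$. It sets $S_{uu'}=\langle\tilde G_u\tilde G_{u'}\rangle$.

Version B introduces indeterminates $y_{lu},\tilde V_{lu}$ and the polynomials

$$\tilde G_{lu}=Z_{lu}-y_{lu}^3,\qquad\tilde W_{lu}=\tilde G_{lu}-\tilde V_{lu}.$$

It finds a linear functional $\tilde E$ on polynomials of degree at most 12 such that $\tilde E1=1$, $\tilde Ef^2\ge0$ whenever $\deg f\le6$, and $|\tilde Ef|\le n$ for each monomial $f$. It further requires, for all indices,

$$\begin{gathered}\langle|\tilde Ey_u^3|\rangle\le2\tau^2\sqrt k\,\omega_k,\qquad\tilde E\langle y_u^4\rangle_q^3\le2(\tau^2k^{1/3}\omega_k)^3,\\ \tilde E\langle\tilde V_u^2\rangle\le2\tau\omega_k,\qquad\tilde E\langle\tilde V_u^4\rangle\le2\tau\omega_k/k,\\ |\tilde E\,\mathrm{cum}(\tilde W_{u_1},\tilde W_{u_2},\tilde W_{u_3},\tilde W_{u_4}+4\tilde V_{u_4})|\le2\tau N^{-1/2}.\end{gathered}\tag{3}$$

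This is a semidefinite program of polynomial size. It sets $S_{uu'}=\tilde E\langle\tilde G_u\tilde G_{u'}\rangle$.

In either version, put $\tilde\Gamma^k_{ij}=\frac32\big(S_{(i,1),(j,2)}+S_{(j,1),(i,2)}\big)$.

**Step 3: sparsity.** Let $\beta_k=\tau^{C_0}\omega_k$, where $C_0$ is the numerical constant of Lemma 2. For each unordered pair $\{i,j\}$, consider the intervals

$$I^k_{ij}=[\tilde\Gamma^k_{ij}-\beta_k,\tilde\Gamma^k_{ij}+\beta_k],\qquad I^k=[-\beta_k,\beta_k],\qquad k\in\mathcal K.$$

By linear programming, find probability measures $\lambda_{ij}=\lambda_{ji}$ on the endpoints of these intervals, and numbers $z^k_{ij}\ge0$, such that

$$\lambda_{ij}(\mathbb R\setminus I_{ij}^k)\le z^k_{ij}+z^k_{ji},\qquad\sum_jz^k_{ij}\le2(k-1),\qquad\sum_j\lambda_{ij}(\mathbb R\setminus I^k)\le s_k.\tag{4}$$

Let $x_{ij}$ be the smallest median of $\lambda_{ij}$. The estimator is

$$\hat\Gamma_{ij}=x_{ij}1(|x_{ij}|>\beta_{\bar k}),\quad\text{clipped to }[-K,K].\tag{5}$$

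If any of the programs fails, put $\hat\Gamma=0$.

**Remark 2.** At $k=1$, the array $\tilde G=Z$ is feasible in Version A. Using this size alone amounts to truncating returns and thresholding entries, which is a pre-averaged form of the scheme in [1].

## 4. Asymptotic Properties

Let $\|U\|_d=\sup\{\|Ux\|_d:\|x\|_d=1\}$. Transposition exchanges $d$ with its conjugate exponent, so it suffices to consider $2\le d\le\infty$.

**Assumption 4.** $n\le p\le n^K$ and $4\le\pi\le\kappa^{-(1-\delta)}$.

The upper bound on $\pi$ says that the row-sum rate is at most one. Let $\mathcal P$ be the class of models and sampling times satisfying Assumptions 1–3. Define

$$\mathcal R_d(\check\Gamma)=\sup_{\mathcal P}\big(E\|\check\Gamma-\Gamma\|_d^2\big)^{1/2},\qquad R_d(\omega)=\pi\omega^{1-\delta}+\kappa(\pi\kappa^{-\delta})^{1-1/d}.\tag{6}$$

**Theorem 1.** *Under Assumptions 1–4, for every $\varepsilon>0$, all large $n$, and all $d\in[2,\infty]$,*

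$$n^{-\varepsilon}R_d(\omega_*)\le\inf_{\check\Gamma}\mathcal R_d(\check\Gamma)\le n^\varepsilon R_d(\omega_*).$$

*With $\varepsilon_0$ small enough, Version A attains the upper bound for all $d$ simultaneously.*

**Theorem 2.** *Under Assumptions 1–4, Version B can be computed in time polynomial in $n$. For every $\varepsilon>0$, if $\varepsilon_0$ is small enough and $n$ is large, it satisfies*

$$\mathcal R_d(\hat\Gamma)\le n^\varepsilon R_d\big(\omega(\theta\wedge\tfrac13)\big),\qquad2\le d\le\infty.$$

**Theorem 3.** *Let $1<r<2$ and $0<\varepsilon<1/4$, let Assumption 4 hold, and put $\omega_0=N^{-3\theta/(2+2\theta)}$. There are $c>0$ and, for large $n$, models $P_0$ and $(P_A)$ in $\mathcal P$ with the following properties. They have Lévy prices, bounded jumps, and independent Gaussian noise. Moreover, $\Gamma(P_0)=I$, and for all $A$ and $d$,*

$$\|\Gamma(P_A)-I\|_d=\Delta_n\ge\tfrac14n^{-\varepsilon}\pi\omega_0^{1-\delta}.$$

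*(i) Let $\bar P$ be the uniform mixture of the $P_A$. Uniformly over polynomials $f$ of degree at most $n^c$ in the observations,*

$$|E_{\bar P}f-E_{P_0}f|\le o(1)\,(\mathrm{Var}_{P_0}f)^{1/2}.$$

*(ii) Any estimator whose entries are such polynomials has root mean squared $l_d$-error at least $\Delta_n/8$ under one of these models, for each $d\in[2,\infty]$.*

**Remark 3.** We have $R_\infty(\omega_*)\asymp\pi\kappa^{1-\delta}$, the rate of entrywise thresholding. For $d=2$, the first term of (6) dominates at the levels (2). Indeed, $\omega_k\sqrt{ks_k}$ is nondecreasing in real $k\ge1$. It equals the second term at $k=1$ and is at most the first when $k=s_k$.

Consequently, if $r>1$ and $\delta>0$, both versions have a spectral error polynomially smaller than the best possible row-sum error. The spectral rate keeps its jump-free exponent $(1-\delta)/4$ for all $r\le(2+2\delta)/(2+\delta)$.

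**Remark 4.** Theorems 1 and 3 together give the barrier $R_d(\omega(\theta))$, which Theorem 2 attains for $r\ge4/3$. For $d=2$ and $\pi=n^{o(1)}$, the barrier lies above the minimax rate exactly when $1<r<(2+6\delta)/(2+3\delta)$. For example, at $r=4/3$ and $\delta=1/2$, the row-sum rate is $n^{-1/12}$, the spectral rate of Version B is $n^{-3/32}$, and the minimax spectral rate is $n^{-1/10}$.

**Remark 5.** An estimator with spectral error $o(\Delta_n)$ would distinguish $P_0$ from $\bar P$. Part (i) is the customary evidence that this cannot be done efficiently [15]. It is not a proof of hardness for all algorithms, and the general low-degree conjecture has counterexamples [16].

## 5. Proofs

Constants $C$ do not depend on $n$, $p$, $\pi$, or the model. By (2) and Assumption 4, every $k\in\mathcal K$ satisfies

$$k\le s_k,\qquad k\omega_k\le1,\qquad\omega_k\ge N^{-1/2},\qquad\text{and, in Version B, }\ \omega_k\ge kN^{-1/2}.\tag{7}$$

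Three lemmas are stated and proved at the end of the section.

**Proof of Theorem 1.**

*Upper bound.* Since the loss is at most $2Kp$, it suffices to work on the event of Lemma 1.

Program (4) is feasible. Let $\lambda_{ij}$ be a point mass at an endpoint that lies in every interval containing $\Gamma_{ij}$, and let $z^k$ be the indicator of the set $E_k$ in Lemma 2. The last constraint holds by Assumption 3.

Now take any solution. If a median lies outside an interval, the complement of that interval has mass at least $1/2$. Hence $x_{ij}\notin I^k_{ij}$ forces $z^k_{ij}\ge1/4$ or $z^k_{ji}\ge1/4$. Likewise, each row of $x$ has at most $2s_k$ entries outside $I^k$.

Let $T_k$ be the indicator matrix of $\{|x_{ij}-\Gamma_{ij}|>2\beta_k\}$. It has at most $3s_k$ ones in each row and column. Also $T_k\le U_k+U_k^T$ entrywise, for a zero-one matrix $U_k\le T_k$ with at most $10(k-1)$ ones in each row. In particular, $T_1=0$. From $\|U\|_d\le\|U\|_1^{1/d}\|U\|_\infty^{1-1/d}$ and $k\le s_k$,

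$$\|T_k\|_d\le20\,k^{1/d}s_k^{1-1/d}.$$

Let $T'$ indicate the pairs with $|x_{ij}|\vee|\Gamma_{ij}|>\beta_{\bar k}$. It is symmetric, with at most $3s_{\bar k}$ ones per row. Entrywise,

$$|\hat\Gamma-\Gamma|\le|\Gamma|1(|\Gamma|\le\beta_{\bar k})+3\beta_{\bar k}T'+\sum_{k\in\mathcal K,\,k\ge2}2\beta_{k/2}T_k.$$

The first matrix has row sums at most $\pi\beta_{\bar k}^{1-\delta}$. Therefore

$$\|\hat\Gamma-\Gamma\|_d\le C\tau^{C_0}\Big(\pi\omega_{\bar k}^{1-\delta}+\sum_{k\in\mathcal K}\omega_kk^{1/d}s_k^{1-1/d}\Big).$$

The summand is a constant times a power of $k$, so it is largest at an endpoint. At $k=1$ it is the second term of (6). At $\bar k$ it is at most $\pi\omega_{\bar k}^{1-\delta}$, and $\omega_{\bar k}\le2\omega_{\min}$. Thus, for either version,

$$\|\hat\Gamma-\Gamma\|_d\le C\tau^{C_0}(\log n)R_d(\omega_{\min}).\tag{8}$$

*Setting for the lower bounds.* All assets are observed at the times $a/n$, with standard normal noise. For $0<x\le\kappa$, put $s(x)=\lfloor\pi x^{-\delta}/2\rfloor$. Then

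$$s(x)\ge2\vee(\pi x^{-\delta}/4),\qquad xs(x)\le1/2.$$

Assumption 3 holds for any matrix with diagonal entries at most 2 and at most $s(x)$ other nonzero entries per row, each of modulus at most $x$.

We use Le Cam's inequality: two models with deterministic targets at distance $\Delta$, whose observation laws are at total variation distance $o(1)$, force a risk of at least $(\frac12-o(1))\Delta$.

*Lower bound I: the second term of (6).* Let $\gamma=\kappa/\log^2n$ and $s=s(\kappa)$. Let $v_0\sim1/N$ be the positive root of $v^2+v/n=1/n$, and put $v_t=v_0+t-\lfloor nt\rfloor/n$. At each observation time, $v_t=v_{t-}/(1+v_{t-})$.

Take $X_1(0)\sim N(0,v_0)$ and start all other prices at zero. Define $\hat X$ by $\hat X_0=0$, constant between observation times, with the Kalman update

$$\hat X_t=\hat X_{t-}+\frac{v_{t-}}{1+v_{t-}}\big(Y_1(t)-\hat X_{t-}\big).$$

Put $e_t=X_1(t)-\hat X_t$. Let $\Pi$ be a Poisson process of rate $\gamma/v_t$, with independent marks $\zeta_t\sim N(0,v_t)$. The assets $j>s+1$ are independent standard Brownian motions in both of the following models.

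In the first model, the Brownian parts are independent and standard, so $\Gamma=I$. Asset 1 has no jumps, and assets $2,\dots,s+1$ all jump by $\zeta_t$ at the points of $\Pi$.

In the second model,

$$\begin{aligned}dX_1&=dB'_1+(\gamma/v_t)e_t\,dt+(\zeta_t-e_{t-})\,d\Pi_t,\\ dX_j&=dB'_j-(\gamma/v_t)e_t\,dt+e_{t-}\,d\Pi_t,\qquad2\le j\le s+1.\end{aligned}\tag{9}$$

The Brownian motion $B'$ has covariance $\Gamma'$, which agrees with $I$ except that $\Gamma'_{11}=1-2\gamma$ and $\Gamma'_{1j}=\Gamma'_{j1}=\gamma$ for $2\le j\le s+1$. This matrix is positive definite for large $n$. The $dt$ terms in (9) exactly compensate the jumps.

We claim that the observations have the same law in both models. Condition on the points of $\Pi$, so that all variables are jointly Gaussian and centered. In the second model, let $U_j$ be $X_j$ with its jumps deleted, for $j\ge2$. Let $\mathcal O_t$ be generated by the paths of these assets and the observations of asset 1, up to time $t$. We show by induction over Poisson points and observation times that

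$$e_t\sim N(0,v_t)\quad\text{and}\quad e_t\text{ is independent of }\mathcal O_t.\tag{10}$$

Between such times,

$$\frac d{dt}\mathrm{Var}\,e_t=\frac{2\gamma}{v_t}\mathrm{Var}\,e_t+1-2\gamma,$$

and $v_t$ solves this equation. Hence, for $2\le j\le s+1$,

$$\frac d{dt}\mathrm{Cov}(e_t,U_j(t))=\frac\gamma{v_t}\mathrm{Cov}(e_t,U_j(t))-\frac\gamma{v_t}v_t+\gamma,$$

so this covariance stays zero. The covariance of $e_t$ with any earlier generator of $\mathcal O_t$ solves a homogeneous linear equation and also stays zero.

At a Poisson point, the common jump $e_{t-}$ is $N(0,v_t)$ and independent of $\mathcal O_{t-}$, and $e_t=\zeta_t$ is fresh. At an observation time, the innovation $Y_1(t)-\hat X_{t-}=e_{t-}+\epsilon_1(t)$ is $N(0,1+v_{t-})$ and independent of $\mathcal O_{t-}$. The update makes $e_t$ orthogonal to it, with variance $v_t$. This proves (10).

By (10), $U$ is a continuous $\mathcal O$-martingale with quadratic variation $tI$, hence a standard $\mathcal O$-Brownian motion. So $U$, the common jumps, and the innovations are independent, with the same laws as in the first model. The data are the same function of these variables and of the remaining noises in both models. The claim follows.

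To place (9) in $\mathcal P$, switch off its jumps and their compensators once $|e_t|$ has exceeded $N^{-1/2}\log n$. This happens with probability $o(1)$. Indeed, with probability $1-o(1)$ there are at most $2n$ Poisson points and observation times, (10) holds at each, and consecutive ones are at most $1/n$ apart. For the modified model,

$$\int|x_j|^rF_t(dx)\le C\gamma N(N^{-1/2}\log n)^r=C(\log n)^{r-2}.$$

The drift in (1) is $-\int_{|x_j|>1}x_jF_t(dx)$, which obeys the same bound. The first model belongs to $\mathcal P$ for the same reason. Finally, $\|\Gamma'-I\|_d\ge\gamma s^{1-1/d}$, which is the second term of (6) up to a logarithmic factor.

*Lower bound II: the level $\omega=(\kappa\pi^{-\theta})^{1/(1-\delta\theta)}$.* We may assume $\omega\ge N^{-1/2}$, since otherwise the next bound is larger. Let $s=s(\omega)\le\sqrt N$ and $U^2=C_1sN\log n$.

Choose a smooth, even, compactly supported $H$ with $H(y)=y^2/2$ on $[-1,1]$. Since $H(0)=0$, Fourier inversion gives $H(y)=\int(1-\cos xy)\eta(x)dx$ for an even Schwartz function $\eta=\eta_+-\eta_-$. Fix $c_1>0$ with $c_1\int|x|^r|\eta|\le1$.

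Let $L^0$ be compound Poisson, with Lévy measure the image of $c_1U^r\eta_+(x)dx$ under $x\mapsto x/U$. Define $L^1$ likewise from $\eta_-$, and add to it a Brownian motion of variance $\gamma=c_1U^{r-2}$. The characteristic exponents of $L^0$ and $L^1$ differ by $c_1U^rH(y/U)-\gamma y^2/2$, which vanishes for $|y|\le U$.

For a set $A$ of $s$ assets, compare the models $\mathbf X=\mathbf B+L^i\mathbf 1_A$, $i=0,1$. Since $\omega=(\pi\omega^{-\delta}N)^{-\theta}$, we have $\gamma\asymp\omega(\log n)^{-\theta}$. Both models lie in $\mathcal P$, and their targets are at distance $s\gamma$ in every norm.

After a rotation, only the portfolio $s^{-1/2}\sum_{j\in A}Y_j$ distinguishes the models. Its increments are those of $\sqrt sL^i$ plus a $N(0,\Omega)$ vector, with $\Omega$ as in Lemma 3. By that lemma, each Gaussian coordinate has conditional variance at least $1/(CN)$ given the others. Exchanging the increments of $L^0$ and $L^1$ one at a time therefore bounds the total variation distance by $n\|f\|_{L^1}$. Here $f$ is the difference of the densities of $L^i_{1/n}+N(0,\varsigma^2)$, $i=0,1$, and $\varsigma^2=1/(CsN)$.

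The Fourier transform $\hat f$ vanishes on $[-U,U]$, and $|\hat f(y)|+|\hat f'(y)|\le C(1+|y|)e^{-\varsigma^2y^2/2}$. For large $C_1$,

$$\|f\|_{L^1}\le C(\|\hat f\|_{L^2}+\|\hat f'\|_{L^2})\le C\varsigma^{-3/2}e^{-\varsigma^2U^2/4}\le n^{-2}.$$

This gives the lower bound $\pi\omega^{1-\delta}$, up to a logarithmic factor.

*Lower bound III: the level $N^{-1/2}$.* We use Theorem 4 of [3]. It concerns equally spaced observations with i.i.d. normal noise, normal initial values, no drift or jumps, and a constant $\Gamma$ satisfying Assumption 3 with bounded spectral norm. It states that if $p\ge n^{\beta/2}$ for some $\beta>1$ and $\pi\le Cn^{(1-\delta)/4}(\log p)^{-(3-\delta)/2}$, then the minimax root mean squared spectral error is at least a constant times $\pi(n^{-1/4}\sqrt{\log p})^{1-\delta}$.

The condition on $\pi$ holds after reducing $\pi$ by at most a logarithmic factor. The bound passes to $\|\cdot\|_d$, because projecting an estimator onto the symmetric matrices at most doubles its error, and $\|\cdot\|_2\le\|\cdot\|_d$ on symmetric matrices. The three lower bounds together prove the theorem. $\square$

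**Proof of Theorem 2.** The risk bound is (8), so only the running time remains.

On the event of Lemma 1, the point $y=J^{1/3}$, $\tilde V=V$ satisfies (3) with a factor 2 to spare. Integration against the uniform law on a cube of side $n^{-C}$ around this point is therefore feasible. Its moment matrix has smallest eigenvalue at least $n^{-C'}$, because the degree is fixed.

The feasible set thus contains a ball of inverse polynomial radius, and it lies in a ball of polynomial radius. The ellipsoid method [17] finds a feasible point in polynomial time, and we declare failure if that time is exceeded. Program (4) is a linear program of polynomial size. $\square$

**Proof of Theorem 3.** Keep the setting of the lower bounds, with $\mathbf X(0)=0$. Put

$$\gamma=n^{-\varepsilon}\omega_0,\qquad s=s(\gamma),\qquad z^2=N^{-1/2}/\omega_0,\qquad\lambda=\gamma N/z^2.$$

Since $r>1$, $z$ is a negative power of $n$. Also $s^2\le\gamma^{-2}=o(p)$.

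Under $P_0$, let $\mathbf X=\mathbf B$. For a set $A$ of $s$ assets, let $P_A$ have Brownian covariance $I-\gamma\mathbf 1_A\mathbf 1_A^T$ and independent jumps $\pm zN^{-1/2}\mathbf 1_A$, each sign at rate $\lambda/2$. Because $\lambda(zN^{-1/2})^r=n^{-\varepsilon}$, these models lie in $\mathcal P$, and $\Delta_n=s\gamma$.

(i) Multiply the vector of observed increments of each asset by $\Omega^{-1/2}$, and collect the results in a vector $x$. Under $P_0$, $x$ is standard normal. Let $\mathbf e_a$ be the $a$-th coordinate vector, $d_a^A=\mathbf 1_A\otimes\Omega^{-1/2}\mathbf e_a$, and $\varphi(y)=\cosh y-1-y^2/2$. Then

$$E_{P_A}e^{\xi\cdot x-|\xi|^2/2}=\exp\Big\{\frac\lambda n\sum_{a=1}^n\varphi(zN^{-1/2}\xi\cdot d_a^A)\Big\}.$$

Differentiating at zero shows that the Hermite tensor of order $t$ has mean

$$T_t^A=\sum_{\mathcal B}\bigotimes_{B\in\mathcal B}\Big\{\lambda(zN^{-1/2})^{|B|}\frac1n\sum_a(d_a^A)^{\otimes B}\Big\},$$

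where $\mathcal B$ runs over the partitions of $\{1,\dots,t\}$ into even blocks of size at least four.

Let $A,A'$ be independent and uniform. By orthogonality of the Hermite polynomials,

$$(E_{\bar P}f-E_{P_0}f)^2\le\mathrm{Var}_{P_0}(f)\sum_{4\le t\le n^c}\frac{E\,(T_t^A\cdot T_t^{A'})}{t!}.\tag{11}$$

Put $w=|A\cap A'|$. By Lemma 3, $d_a^A\cdot d_{a'}^{A'}=w(\Omega^{-1})_{aa'}$ lies in $[0,CwN]$, and its average over either index is at most $w$.

A pair of partitions defines a bipartite multigraph, whose $b$ vertices are the blocks and whose $t$ edges are the elements of $\{1,\dots,t\}$. It has at most $b/2$ components, so a spanning forest has at least $b/2$ edges. Bound each edge outside the forest by $CwN$, and average out the vertices leaf by leaf. The averaged product over all edges is then at most $(Cw)^tN^{t-b/2}$.

The contribution of this pair of partitions is consequently at most

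$$(Cw)^t\prod_B\lambda N^{-1/2}z^{|B|}=(Cw)^t\prod_Bn^{-\varepsilon}z^{|B|-4}\le(Cw\eta^2)^t,\qquad\eta=z\vee n^{-\varepsilon/4}.$$

There are at most $(t!)^2$ pairs of partitions. Since $w$ is hypergeometric, $Ee^w\le\exp(2s^2/p)\le C$, and so $Ew^t\le C\,t!$. The sum in (11) is thus at most $\sum_{4\le t\le n^c}(C\eta^2t^2)^t$. It tends to zero if $c$ is so small that $\eta n^c\to0$.

(ii) The same computation applies when $A$ and $A'$ are conditioned to contain two given assets $i\ne j$, since $Ee^w$ remains bounded. Hence

$$|E_{\bar P}(\check\Gamma_{ij}\mid i,j\in A)|\le2(E_{P_0}\check\Gamma_{ij}^2)^{1/2}.$$

Let $R$ be the largest root mean squared error over these models. For $d\ge2$, each row of a matrix has Euclidean norm at most the matrix's $l_d$-norm. The right-hand side therefore averages to at most $2R/\sqrt{p-1}$ over $i\ne j$.

Under $P_A$, we have $\sum_{i\ne j\in A}(\check\Gamma_{ij}+\gamma)\le2s\|\check\Gamma-\Gamma\|_d$. Taking expectations and averaging over $A$ gives

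$$s(s-1)\big(\gamma-2R/\sqrt{p-1}\big)\le2sR.$$

Thus $R\ge(s-1)\gamma/4\ge\Delta_n/8$. $\square$

**Lemma 1.** *For each $k\in\mathcal K$, there is a decomposition $Z=G+J$ with $G=W+V$ and the following property. For every $D>0$ and all large $n$, uniformly over $\mathcal P$, with probability at least $1-n^{-D}$, the following hold for all $k$ and all indices, where $\omega=\omega_k$:*

*(a) $G$ is $k$-bounded.*

*(b) $\langle V_u^2\rangle_q\le\tau\omega$, $\langle V_u^4\rangle_q\le\tau\omega/k$, and $\langle|J_u|\rangle_q\le\tau^2\sqrt k\,\omega$. In Version B, also $\langle|J_u|^{4/3}\rangle_q\le\tau^2k^{1/3}\omega$.*

*(c) $|3\langle G_{(i,1)}G_{(j,2)}\rangle-\Gamma_{ij}|\le\tau\omega$.*

*(d) $|\mathrm{cum}(W_{u_1},W_{u_2},W_{u_3},W_{u_4}+4V_{u_4})|\le\tau N^{-1/2}$.*

**Proof of Lemma 1.** Write $\xi\prec x$ if $\|\xi\|_{L^\alpha}\le C_{\alpha,\varepsilon}n^\varepsilon x$ for all $\alpha\ge2$ and $\varepsilon>0$. This relation respects products and maxima over polynomially many indices. By Markov's inequality, it suffices to prove bounds of this form.

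We use two consequences of Burkholder's inequalities [18]. An average of $L$ martingale differences that are $\prec1$ is $\prec L^{-1/2}$. An average of $L$ nonnegative adapted variables that are $\prec1$, with conditional means at most $x$, is $\prec x+1/L$.

Let $t_l=(l-1)h$ and $E_l=E(\cdot\mid\mathcal F_{t_l})$. For $u=(j,e)$,

$$Z^\circ_{lu}=h^{-1/2}\int_{t_l}^{t_l+h}g_{lu}(t)\,dX_j(t)+\bar\epsilon_{lu}.$$

The deterministic weight $g_{lu}\in[0,1]$ is within $C/N$ of $1-|2(t-t_l)/h-1|$, whose mean square over the window is $1/3$. The term $\bar\epsilon_{lu}$ is a sum of $2m$ noises with weights $\pm1/(m\sqrt h)$.

Put $a=k^{-1/2}$ and $z=|x_j|/\sqrt h$. Let $W_{lu}$ be the Brownian part of $Z^\circ_{lu}$ plus $\bar\epsilon_{lu}$. Let $V_{lu}$ be the contribution of the compensated jumps with $z\le a$.

*(b)* Let $\rho=2-2\vartheta\ge r$, so that $\omega=\kappa a^{2-\rho}$. By Assumption 1, both $h\int(z\wedge1)^\rho F_t$ and $h\int_{|x_j|\le1}z^rF_t$ are at most $C\kappa$. Hence, for $1\le\alpha\le\rho$,

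$$h\int_{z\le a}z^2F_t\le C\omega,\quad h\int_{z>a}(z\wedge1)^\alpha F_t\le C\omega a^{\alpha-2},\quad h\int_{z>a,\,|x_j|\le1}zF_t\le C\omega/a.\tag{12}$$

The martingale defining $V_{lu}$ has jumps at most $a$ and predictable variation at most $C\omega\le Ca^2$. So $V_{lu}\prec a$ and $E_lV_{lu}^2\le C\omega$. Since $1/M\le C\omega$, the bounds on $V$ follow.

Next, let $J^\circ_{lu}=|Z^\circ_{lu}-G_{lu}|\wedge1$. By (12) and the bound on the drift,

$$J^\circ_{lu}\le C\omega/a+\sum(z\wedge1),$$

where the sum runs over the jumps in the window with $z>a$. Split this sum into its compensator and a martingale. The Burkholder–Davis–Gundy inequality, (12), and $(\omega/a)^\alpha\le\omega a^{\alpha-2}$ give $E_l(J^\circ_{lu})^\alpha\le C\omega a^{\alpha-2}$. Therefore $\langle(J_u^\circ)^\alpha\rangle_q\prec\omega a^{\alpha-2}$.

Take $\alpha=1$. In Version B, where $\rho\ge4/3$, take also $\alpha=4/3$. When (a) holds, $|J_{lu}|\le2\tau J^\circ_{lu}$, and (b) follows.

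*(a)* For fixed unit vectors $x$ and $\xi$, the variable $\sum_{l,u}x_l\xi_uW_{lu}$ is sub-Gaussian with a bounded constant, by Assumptions 1 and 2. A union bound over supports and $1/4$-nets shows that the largest spectral norm of a $k\times k$ submatrix of $W$ is $\prec\sqrt k$. The same holds for $V$, because $V_{lu}\prec k^{-1/2}$. Also $G_{lu}\prec1$.

*(c)* Define $\bar W_{lu}$ as $W_{lu}$ with $\sigma$ frozen at $t_l$. Then $W_{lu}-\bar W_{lu}\prec N^{-1/2}$, so we may replace $W$ by $\bar W$ in (c) and (d).

For a polynomial $f$, the martingale $E(f(\bar W_l)\mid\mathcal F_t)$ is continuous on the window except at the deterministic observation times. It is therefore orthogonal to the purely discontinuous martingale defining $V_{lu}$, which almost surely does not jump at those times. Thus

$$E_l\big(f(\bar W_l)V_{lu}\big)=0.\tag{13}$$

For series $u,u'$ of assets $i,j$, we have

$$E_l\bar W_{lu}\bar W_{lu'}=c_{ij}(t_l)/3+1(u=u')\,\mathrm{Var}\,\bar\epsilon_{1u}+O(1/N).\tag{14}$$

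The average of $c_{ij}(t_l)$ differs from $\Gamma_{ij}$ by $\prec N^{-1/2}$, and $\langle V_uV_{u'}\rangle\prec\omega$. Together with (13), (14), and the martingale bound, this proves (c).

*(d)* Call the four sequences $x_1,\dots,x_4$, and put $C_l^{ab}=E_l(x_ax_b)$ for $a\ne b$. Given $\mathcal F_{t_l}$, the vector $\bar W_l$ is a centered Gaussian plus independent noise with fourth cumulants $O(1/N)$. By (13),

$$E_l(x_1x_2x_3x_4)=\sum_{\text{pairings}}C_l^{ab}C_l^{cd}+O(1/N).$$

So $\langle x_1x_2x_3x_4\rangle-\sum\langle C^{ab}C^{cd}\rangle\prec N^{-1/2}$.

Let $\bar C_q^{ab}$ be the value of $C_l^{ab}$ at the first window of group $q$, and put $D_q^{ab}=\langle x_ax_b-C^{ab}\rangle_q$. Then $D_q^{ab}\prec N^{-1/4}$. By (13) and (14), $C_l^{ab}-\bar C_q^{ab}\prec N^{-1/4}$ within the group. Expanding around $\bar C_q$ gives

$$\langle x_ax_b\rangle_q\langle x_cx_d\rangle_q-\langle C^{ab}C^{cd}\rangle_q-\bar C_q^{ab}D_q^{cd}-\bar C_q^{cd}D_q^{ab}\prec N^{-1/2}.$$

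Finally, $\mathrm{av}_q\bar C_q^{ab}D_q^{cd}$ is an average of $QM\asymp N$ martingale differences, so it is $\prec N^{-1/2}$. $\square$

**Lemma 2.** *There is a numerical constant $C_0$ such that the following holds for large $n$, on the event of Lemma 1. For each $k\in\mathcal K$, Step 2 is feasible. For any solution, there is a set $E_k$ of ordered pairs, with at most $2(k-1)$ in each row, such that*

$$|\tilde\Gamma^k_{ij}-\Gamma_{ij}|\le\tau^{C_0}\omega_k\quad\text{unless }(i,j)\in E_k\text{ or }(j,i)\in E_k.$$

**Proof of Lemma 2.** In Version A, $\tilde G=G$ is feasible. In Version B, evaluation at $y=J^{1/3}$, $\tilde V=V$ is feasible.

Write $\omega=\omega_k$, and let $\lesssim$ hide a numerical power of $\tau$. Put $[f]=\langle f\rangle$ in Version A and $[f]=\tilde E\langle f\rangle$ in Version B. With $\Delta=\tilde G-G$,

$$S_{uu'}-\langle G_uG_{u'}\rangle=H_{uu'}+H_{u'u},\qquad H_{uu'}=\tfrac12[\Delta_u(G_{u'}+\tilde G_{u'})].$$

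It suffices to show that, for every $u$ and every unit vector $\xi$ with at most $k$ nonzero coordinates,

$$|(H\xi)_u|\lesssim\sqrt k\,\omega.\tag{15}$$

Indeed, each row of $H$ then has at most $k-1$ entries of modulus exceeding $\omega$ times a fixed power of $\tau$. Each asset owns two rows, and Lemma 1(c) completes the proof.

Fix $\xi$. Let $g,w,v,\tilde g,\tilde w,\tilde v$ be the sequences obtained by applying $\xi$ to $G,W,V,\tilde G,\tilde W,\tilde V$. Split $g=g'+g''$, where $g'=g1(|g|\le\tau)$. Since $G$ is $k$-bounded, $g''$ has fewer than $k$ nonzero terms, and $\sum_lg_l''^2\le\tau^2k$.

*Version A.* Here $\langle|\Delta_u|\rangle\lesssim\sqrt k\,\omega$ and $|\Delta_{lu}|\le2\tau$. Hence, by (7),

$$|\langle\Delta_ug\rangle|\lesssim\sqrt k\,\omega+k/N\lesssim\sqrt k\,\omega.$$

The same argument applies to $\tilde g$, which proves (15).

*Version B.* Write $f\preceq f'$ if $f'-f$ is a sum of squares of polynomials of degree at most 6. The functional $\tilde E$ respects this order and satisfies the Cauchy–Schwarz inequality. Put

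$$\Lambda=k\omega\le1,\qquad D=\tilde g-g,\qquad\mathcal X=[D^4].$$

The main task is to show that $\mathcal X\lesssim\Lambda$. By (7),

$$k^2N^{-1/2}\le\Lambda,\qquad[g''^4]\lesssim k^2/N\le\Lambda,\qquad\langle g^2\rangle_q\lesssim1+k/M\lesssim1.\tag{16}$$

First, let $f$ be a sequence of polynomials of degree at most 3, and let $P=\langle y_u^4\rangle_q$. For every $t>0$, Lagrange's identity and completion of a square give

$$\langle y_u^3f\rangle_q^2\preceq P\langle y_u^2f^2\rangle_q\preceq\tfrac12\big(P^3/t+t\langle f^4\rangle_q\big).$$

The same holds with $J^{1/3}$ in place of $y$, and $\Delta=J-y^3$. Apply $\tilde E$, average over $q$, and optimize $t$. By (3), Lemma 1(b), and $\|\xi\|_1\le\sqrt k$,

$$\mathrm{av}_q\tilde E\langle\Delta_uf\rangle_q^2\lesssim k^{-1}\Lambda^{3/2}[f^4]^{1/2},\qquad\mathrm{av}_q\tilde E\langle Df\rangle_q^2\lesssim\Lambda^{3/2}[f^4]^{1/2}.\tag{17}$$

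These bounds also apply to $[\Delta_uf]^2$ and $[Df]^2$, respectively. For a numerical sequence with $|f_l|\lesssim1$, the first constraint of (3) gives

$$|[\Delta_uf]|\lesssim\Lambda/\sqrt k,\qquad|[Df]|\lesssim\Lambda.\tag{18}$$

Second, let $F(x)=\mathrm{cum}(x,x,x,x)$. Direct expansion gives

$$F(x+z)=\mathrm{cum}(x,x,x,x+4z)+\langle\psi(x,z)\rangle-\mathrm{av}_q\big\{6\langle x^2\rangle_q\langle z^2\rangle_q+3\langle2xz+z^2\rangle_q^2\big\},\tag{19}$$

where $\psi(x,z)=6x^2z^2+4xz^3+z^4$. Completing squares shows that

$$z^4/3\preceq\psi(x,z)\preceq10(x+z)^2z^2+7z^4.$$

We use (19) three times.

Take $(x,z)=(\tilde w,\tilde v)$. With sums over the support of $\xi$, we have $\tilde v^2\preceq\sum\tilde V_u^2$ and $\tilde v^4\preceq k\sum\tilde V_u^4$. Thus $[\tilde v^2]\lesssim\Lambda$ and $[\tilde v^4]\lesssim\Lambda$. The cumulant term contributes at most $2\tau k^2N^{-1/2}$, and the subtracted term is a sum of squares. Since $\tilde g=g'+g''+D$, (16) gives

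$$\tilde EF(\tilde g)\lesssim\Lambda+[\tilde g^2\tilde v^2]\lesssim\Lambda+(\Lambda\mathcal X)^{1/2}.$$

Take $(x,z)=(w,v)$. Here $\langle v^2\rangle_q\lesssim\Lambda$ and $\langle w^2\rangle_q\lesssim1$. Lemma 1(d) and $\psi\ge0$ give $-F(g)\lesssim\Lambda$.

Take $(x,z)=(g,D)$, and let $\bar g_l=\langle g^2\rangle_q$ for $l$ in group $q$. Then

$$\mathcal X/3\le\tilde EF(\tilde g)-F(g)+4|[g^3D]|+12|[\bar ggD]|+6[\bar gD^2]+3\,\mathrm{av}_q\tilde E\langle2gD+D^2\rangle_q^2.$$

The last four terms are bounded as follows.

- The parts of $[g^3D]$ and $[\bar ggD]$ coming from $g'$ are $\lesssim\Lambda$, by (18).
- By Cauchy–Schwarz, $|[g''^3D]|\le[g''^4]^{3/4}\mathcal X^{1/4}\lesssim\Lambda^{3/4}\mathcal X^{1/4}$.
- By (16) and (17), $|[\bar gg''D]|\lesssim\Lambda$ and $[\bar gD^2]\lesssim[D^2]\lesssim\Lambda^{3/4}\mathcal X^{1/4}$.
- We have $\langle gD\rangle_q^2\preceq\langle g^2\rangle_q\langle D^2\rangle_q$, and (17) gives $\mathrm{av}_q\tilde E\langle D^2\rangle_q^2\lesssim\Lambda^{3/2}\mathcal X^{1/2}$.

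Altogether, $\mathcal X\lesssim\Lambda+\Lambda^{3/4}\mathcal X^{1/4}+\Lambda^{1/2}\mathcal X^{1/2}$, and hence $\mathcal X\lesssim\Lambda$.

Finally, $(H\xi)_u=[\Delta_ug']+[\Delta_ug'']+\frac12[\Delta_uD]$. By (16)–(18), each term is $\lesssim\Lambda/\sqrt k=\sqrt k\,\omega$ in modulus. This is (15). $\square$

**Lemma 3.** *Let $\Omega$ be the covariance matrix of the increments of a standard Brownian motion observed at $1/n,\dots,1$ with standard normal noise, where $Y(0)=0$. The entries of $\Omega^{-1}$ lie in $[0,CN]$, and its row sums are at most $n$.*

**Proof of Lemma 3.** With $x_{n+1}=0$,

$$x^T\Omega x=n^{-1}\sum_ax_a^2+\sum_a(x_a-x_{a+1})^2.$$

So $\Omega$ is positive definite with nonpositive off-diagonal entries, and its inverse is entrywise nonnegative. The row-sum bound follows from $\Omega\mathbf 1\ge\mathbf 1/n$.

Among $\lceil N\rceil$ consecutive indices containing $a$, some $a'$ has $x_{a'}^2\le\|x\|_2^2/N$. Summing differences from $a'$ to $a$ and applying Cauchy–Schwarz gives $x_a^2\le CN\,x^T\Omega x$. Hence $(\Omega^{-1})_{aa}\le CN$, and positive definiteness bounds the other entries. $\square$

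## 6. Conclusions

Under Assumptions 1–4, we determined the minimax exponent for a sparse volatility matrix in every $l_d$ operator norm. Truncation followed by entrywise thresholding is optimal for row sums. For $r>1$ and $\delta>0$, however, any argument that passes through $\|\cdot\|_2\le\|\cdot\|_\infty$ loses a power of $n$. A semidefinite program recovers part or all of this loss, and for $r\ge4/3$ it reaches the low-degree barrier.

Several questions remain. First, for $1<r<4/3$, the exponent of Version B does not match the barrier in general. Second, the row-sum lower bound uses a compensator that reacts to observed prices, and we do not know whether it persists when the noise is independent of the whole price path. The spectral-norm results hold in that smaller class as well. Finally, the estimators use $r$, $\delta$, $\pi$, and $K$, and the semidefinite program is too large for practical use.
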